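# WORST-CASE POLYNOMIAL SENSITIVITY OF POSE SYNCHRONIZATION UNDER ANISOTROPIC MATCHING LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pose synchronization orients $n$ shapes by minimizing a sum of pairwise matching losses on a graph. We ask how far one shape can turn when every pairwise loss changes by at most $\varepsilon$. On expanders with comparable degrees, the quadratic analysis of CanonAE gives $O(\varepsilon\sqrt n)$, while isotropic edge Hessians give $O(\varepsilon\log n)$. We show that a polynomial factor is unavoidable once the edge Hessians may have condition number $\kappa>1$. For every such $\kappa$ and every bound $\lambda\in(0,1)$ on the second random-walk eigenvalue, we construct shapes on bounded-degree weighted graphs for which a loss change of size $O((n/\log n)^{-\alpha})$ turns a globally optimal pose by a constant angle. The exponent $\alpha(\kappa,\lambda)\in(0,1/2)$ has a closed form and tends to $1/2$ as $\kappa\to\infty$. When $\lambda\ge1/3$ or $\kappa\le7+4\sqrt3$, we prove an upper bound that matches up to logarithmic factors on graphs with comparable degrees. It holds for sufficiently small changes to smooth, identifiable, mutually consistent pairwise losses.

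## 1 INTRODUCTION

A canonical pose computed from geometry is useful only if it does not depend strongly on the details of the matching loss. CanonAE (Anonymous, 2027) obtains such poses by minimizing

$$F(R)=\sum_{(i,j)\in E}w_{ij}\,D(R_iY_i,R_jY_j),\qquad R_i\in \mathrm{SO}(3), \tag{1}$$

over a graph of shapes $Y_i$. Its Eq. (3) bounds the Euclidean norm of all pose increments predicted by a quadratic model when $D$ changes. Suppose the graph is an expander with comparable degrees and each edge gradient changes by at most $\varepsilon$. The bound then gives a root-mean-square displacement of $O(\varepsilon)$, but only $O(\varepsilon\sqrt n)$ for an individual shape.

How far can the factor $\sqrt n$ be reduced? If all edge Hessians are isotropic, the quadratic model splits into three scalar Laplace equations, and the factor becomes $O(\log n)$. Shape matching is usually anisotropic, because turning an elongated part about its long axis costs less than tilting it. The three coordinates are then coupled, and the maximum principle fails.

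We show that the answer is governed by the exponent

$$\boxed{\alpha(\kappa,\lambda)=\frac12-\frac1{2s}\operatorname{arsinh}\Big(\frac{2\sqrt\kappa}{1+\kappa}\sinh s\Big),\qquad \cosh s=\frac1\lambda,\quad s>0.} \tag{2}$$

Here $\kappa$ bounds the condition number of the edge Hessians, and $\lambda$ bounds the second eigenvalue of the random walk on the graph.

Theorem 1 constructs, for all $\kappa>1$ and $\lambda\in(0,1)$, collections that amplify a loss change by a factor $\Omega((n/\log n)^{\alpha})$. The amplification concerns the unique global minimizer of Eq. (1), and it persists up to a constant rotation angle.

Theorem 2 shows that the amplification of a small loss change is $O(n^\alpha\log n)$, provided that $\lambda\ge1/3$ or $\kappa\le7+4\sqrt3\approx13.9$. In this form it assumes comparable degrees and the regularity conditions of Sec. 3.1. In that range, the exponent $1/2$ can therefore be improved to $\alpha$ and no further.

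| | $\kappa=4$ | $\kappa=9$ | $\kappa=100$ | $\kappa\to\infty$ |
|---|---|---|---|---|
| $\lambda=0.5$ | 0.071 | 0.155 | 0.372 | 0.5 |
| $\lambda=0.9$ | 0.095 | 0.193 | 0.398 | 0.5 |
| $\lambda\to1$ | 0.100 | 0.200 | 0.401 | 0.5 |

Table 1: Values of $\alpha(\kappa,\lambda)$. The last row equals $\frac12-\frac{\sqrt\kappa}{1+\kappa}$.

## 2 RELATED WORKS

**Guarantees for synchronization.** For isotropic chordal losses, Eriksson et al. (2018) certify stationary points with small residuals, and McRae & Boumal (2024) give tightness conditions and average error bounds on general graphs. Zhong & Boumal (2018) prove entrywise bounds for phase synchronization on complete graphs with Gaussian noise. Olsson et al. (2025) formulate anisotropic rotation averaging and study a convex relaxation of it. We use their correspondence between Hessians and linear costs, and our Lemma A.1 extends the small-residual principle of Eriksson et al. to general smooth losses. The closest sensitivity result for general edge Hessians that we know is the Euclidean bound of Anonymous (2027, App. C).

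**Electrical flows on expanders.** With scalar weights, maximum-norm sensitivity is dual to the $\ell_1$ length of electrical flows. Kelner & Maymounkov (2011) proved a logarithmic bound on expanders, and Florescu et al. (2024) found its optimal dependence on conductance. Hansen (2020) studies the spectral theory of matrix-weighted graphs. Our example shows that the logarithmic bound has no analogue for matrix weights of any fixed condition number greater than one.

**Elliptic systems.** De Giorgi (1968) showed that uniformly elliptic systems can have unbounded solutions of the form $x/|x|^b$. Koshelev (1995) found the sharp ellipticity threshold for regularity in $\mathbb R^d$; see also Böhnlein & Egert (2023). Our example carries De Giorgi's idea of a radial field with rotating coefficients over to a graph of exponential growth.

Our upper bound uses the classical test function $|x|^{q-2}x$. This function underlies $L^p$-dissipativity and $p$-ellipticity (Cialdea & Maz'ya, 2005; Carbonaro & Dragičević, 2020; Dindoš et al., 2020), as well as the two-point inequality of Liskevich & Perelmuter (1995). The last row of Table 1 is the threshold that those arguments give. The new ingredients here are a two-point inequality that accounts exactly for the spectral gap, and finite graphs that attain the resulting exponent for global minimizers on $\mathrm{SO}(3)$.

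## 3 PER-SHAPE STABILITY OF POSE SYNCHRONIZATION

We fix the setting in Sec. 3.1 and state the two bounds in Secs. 3.2 and 3.3. Sec. 4 describes the example, and App. A–D contain the proofs.

### 3.1 Assumptions

Let $G$ be a connected graph on $n\ge2$ nodes with positive edge weights. Write $d_i=\sum_jw_{ij}$, $\pi_i=d_i/\sum_jd_j$, and $P_{ij}=w_{ij}/d_i$. We assume that the second-largest eigenvalue of $P$ is at most $\lambda\in(0,1)$. Set

$$k=\frac{\kappa-1}{\kappa+1},\qquad m=\sqrt{1-k^2}=\frac{2\sqrt\kappa}{1+\kappa},\qquad \ell=\log\frac{e}{\pi_{\min}}.$$

Let $\theta(U)$ be the angle of a rotation $U$, and let $[v]_\times$ be the matrix of the cross product with $v$. Orient each edge once. Two matching losses $D_0,D_1$ that are invariant under common rotations give the objectives

$$F_h(R)=\sum_{e=(i,j)}w_e\,\phi_{h,e}(R_j^\top R_i),\qquad \phi_{h,e}(U)=D_h(UY_i,Y_j),\qquad h\in\{0,1\}.$$

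Fix $C^2$ and $C^3$ norms on $\mathrm{SO}(3)$. We assume the following on every edge.

1. *Consistent, identifiable reference poses.* We have $\phi_{0,e}(U)-\phi_{0,e}(I)\ge\theta(U)^2/K$ for all $U$, and $\|\phi_{0,e}-\phi_{0,e}(I)\|_{C^3}\le K$.
2. *Bounded anisotropy.* The Hessian $C_e$ of $v\mapsto\phi_{0,e}(\exp[v]_\times)$ at zero satisfies $\|C_e-I\|_{\rm op}\le k$.
3. *Small loss change.* We have $\|\phi_{1,e}-\phi_{0,e}\|_{C^2}\le\varepsilon$.

A positive-definite Hessian of condition number at most $\kappa$ satisfies Assumption 2 after a scalar is moved into $w_e$. The quantities $\pi$ and $\lambda$ refer to the resulting weights.

By Assumption 1, the identity poses minimize $F_0$. We measure displacement from them by

$$\operatorname{dist}(R)=\min_{Q\in\mathrm{SO}(3)}\max_i\theta(QR_i).$$

Uniqueness is always modulo a common rotation. The symbols $c,C$ denote positive constants that depend only on $\kappa,\lambda,K$.

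### 3.2 Polynomial Amplification

**Theorem 1 (Lower bound).** *Let $\kappa>1$ and $\lambda\in(0,1)$. There are constants $K,C,\delta_0>0$, depending only on $\kappa$ and $\lambda$, and graphs with arbitrarily large $n$, such that:*

*(a) Each graph has maximum degree at most $C$, weights in $(0,1]$, weighted degrees in $[1/2,2]$, and $\lambda_2(P)\le\lambda$.*

*(b) For each $\delta\in(0,\delta_0]$, there are shapes consisting of at most $C$ labeled points, and weighted squared Euclidean losses $D_0,D_1$, that satisfy Assumptions 1–3. The objective $F_1$ has a unique global minimizer $R^\star$, and*

$$\boxed{\varepsilon\le C\delta\Big(\frac n{\log n}\Big)^{-\alpha(\kappa,\lambda)},\qquad\operatorname{dist}(R^\star)\ge\delta.} \tag{3}$$

Under Assumptions 1 and 3, each pairwise optimal rotation moves by only $O(\varepsilon)$. These graphs have diameter $O(\log n)$, so composing the pairwise rotations along a breadth-first tree moves every pose by $O(\varepsilon\log n)$. The polynomial amplification is therefore created by the joint minimization.

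### 3.3 A Matching Upper Bound

The upper bound requires

$$\lambda\ge\tfrac13\qquad\text{or}\qquad\kappa\le7+4\sqrt3. \tag{4}$$

The second alternative is equivalent to $m\ge1/2$.

**Theorem 2 (Upper bound).** *Suppose that Assumptions 1–3 and Eq. (4) hold, and let $\alpha=\alpha(\kappa,\lambda)$. There are constants $c,C$ such that, if $\varepsilon\le c\,\pi_{\min}^{\alpha}/\ell^2$, then $F_1$ has a unique global minimizer $R^\star$, and*

$$\boxed{\operatorname{dist}(R^\star)\le C\,\ell\,\pi_{\min}^{-\alpha}\,\varepsilon.} \tag{5}$$

For comparable degrees, $\pi_{\min}\asymp1/n$. Theorem 1 then shows that both the amplification factor and the range of $\varepsilon$ that guarantees a small displacement are optimal up to logarithms.

The proof rests on an estimate for the quadratic model. Let $C_{ij}=C_{ji}$ be symmetric matrices with $\|C_{ij}-I\|_{\rm op}\le k$, and let $a_{ij}=-a_{ji}\in\mathbb R^3$ be edge gradients. The predicted increments are the unique solution of

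$$\sum_jw_{ij}\big(C_{ij}(x_i-x_j)+a_{ij}\big)=0\quad\text{for all }i,\qquad\sum_i\pi_ix_i=0. \tag{6}$$

Let $\mathbb E$ denote the average over ordered adjacent pairs $(i,j)$, with probabilities proportional to $w_{ij}$. Both marginals equal $\pi$. Put $\|x\|_q=(\mathbb E|x_i|^q)^{1/q}$ and $\|a\|_q=(\mathbb E|a_{ij}|^q)^{1/q}$.

**Theorem 3 (Moments of the predicted displacement).** *Assume Eq. (4), and let $p=1/\alpha(\kappa,\lambda)$. There is $q_1\in(2,p)$, depending only on $\kappa$ and $\lambda$, such that the solution of Eq. (6) satisfies*

$$\|x\|_q\le\frac C{p-q}\,\|a\|_q\qquad(q_1\le q<p). \tag{7}$$

In particular, for every $q<p$, the $\pi$-fraction of shapes with $|x_i|>t\|a\|_\infty$ is $O_q(t^{-q})$. For $q>p$, the ratio $\|x\|_q/\|a\|_\infty$ can be unbounded (Remark B.1).

For comparison, suppose that $C_{ij}=I$, and set $\bar a_i=\sum_jP_{ij}a_{ij}$. Then $x=-\frac12\sum_{t\ge0}(\frac{I+P}2)^t\bar a$. The $t$-th term has maximum norm at most $\min\{1,\pi_{\min}^{-1/2}(\frac{1+\lambda}2)^t\}\|a\|_\infty$, which gives the familiar bound $\|x\|_\infty\le C\ell\|a\|_\infty$.

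## 4 AN EXTREMAL SHAPE COLLECTION

The graph consists of layers of geometrically increasing size. The loss change acts only at the wide end, and each layer multiplies the rotation angle by a constant on the way to the narrow end.

Take $s$ from Eq. (2), set $b=e^{2s}$, and let $L$ be a large integer. Let $\chi$ be the largest multiple of $\pi/L$ not exceeding $\arcsin(k\tanh s)$, and define $k'$ by

$$\sin\chi=k'\tanh s. \tag{8}$$

Then $k-C/L\le k'\le k$, and $k'\ge k/2$ for large $L$. A *label* is one of the $2L$ multiples $\omega$ of $\pi/L$, taken modulo $2\pi$. Its axis is $u_\omega=(\cos\omega,\sin\omega,0)^\top$.

### 4.1 Graph

**Layers.** For $0\le r\le L$, put $N_r=\lceil b^r\rceil$. Layer $r$ has a node $(r,\omega,i)$ for each label $\omega$ and each $1\le i\le N_r$. Let $J_{r,i}=[(i-1)/N_r,\,i/N_r]$. For $r<L$, join $(r,\omega,i)$ to $(r+1,\omega\pm\chi,j)$ with weight

$$\tfrac12\,b^r\,|J_{r,i}\cap J_{r+1,j}|$$

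whenever this is positive. We call these the *inner edges*.

**Anchors.** Group layer $L$ into the $N=LN_L$ antipodal pairs $\{(L,\omega,i),(L,\omega+\pi,i)\}$. Add $N$ anchor nodes as layer $L+1$.

Marcus et al. (2018) prove that, for every $N\ge1$ and $\Delta\ge3$, there is a $\Delta$-regular bipartite multigraph with $N$ nodes per side whose nontrivial adjacency eigenvalues have magnitude at most $2\sqrt{\Delta-1}$. Take $\Delta=\lceil4b\rceil$ and divide the biadjacency matrix by $\Delta$. This gives a doubly stochastic matrix $A$ with second singular value at most $e^{-s}$. Join both nodes of pair $g$ to anchor $j$ with weight $(b^L/N_L)A_{gj}$ whenever this is positive.

### 4.2 Shapes and Matching Losses

**Edge Hessians.** Consider an inner edge whose endpoints have axis $u$ in layer $r$ and axis $v$ in layer $r+1$. With $e_3=(0,0,1)^\top$, set

$$\boxed{C_e=I+\frac{k'}{\sin\chi}\,(vv^\top-uu^\top)+k'e_3e_3^\top.} \tag{9}$$

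The nonzero eigenvalues of $vv^\top-uu^\top$ are $\pm\sin\chi$, so $C_e$ has eigenvalues $1-k',1+k',1+k'$. On anchor edges, set $C_e=I$. In both cases the matrix $S_e=\frac12\operatorname{tr}(C_e)I-C_e$ is positive definite.

**Shapes.** Color the edges so that two edges receive different colors whenever they meet or are joined by a third edge. Since the degrees are bounded, a greedy coloring uses a bounded number of colors. A shape is a pair $Y_i=(Y_i',Y_i'')$ of matrices, each with one $3\times3$ block per color. Its points are the columns.

- For each edge $e$ at $i$, the block of $Y_i'$ with the color of $e$ is $S_e^{1/2}$.
- For each anchor edge from a node $i$ with label $\omega$ to an anchor $j$, the blocks of that color in $Y_i''$ and $Y_j''$ are $Q_\omega=\exp(-\operatorname{sgn}(\zeta)\frac\pi2[u_\omega]_\times)$ and $I$, respectively.

All other blocks vanish. The real number $\zeta$ is chosen in App. B. The two losses are

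$$D_0(Y,Z)=\tfrac12\|Y'-Z'\|_F^2,\qquad D_1(Y,Z)=D_0(Y,Z)+\tfrac{|\zeta|}2\|Y''-Z''\|_F^2.$$

The columns can also be read as degree-one spherical harmonic coefficients on concentric spheres. The loss change then assigns a small weight to a bounded number of additional spheres.

### 4.3 Synchronized Poses

We show that $F_1$ is minimized by poses of the form

$$R^\star_{(r,\omega,i)}=\exp(t_r[u_\omega]_\times),\qquad R^\star_j=I\ \text{ at anchors}. \tag{10}$$

To first order, stationarity in the interior layers reads

$$t_{r+1}=(1+b^{-1})\cos\chi\;t_r-b^{-1}t_{r-1}. \tag{11}$$

With isotropic Hessians, $\cos\chi$ would be replaced by $1/\cos\chi$, and one solution would grow with $r$. With Eq. (9), both solutions decay. A constant rotation in layer $0$ can then be held in place by a polynomially small torque on each anchor edge.

## 5 CONCLUSIONS AND FUTURE WORK

Allowing any fixed amount of anisotropy changes the worst-case per-shape sensitivity on expanders from logarithmic to polynomial. Under Assumptions 1–3 and Eq. (4), its exponent is exactly $\alpha(\kappa,\lambda)$. The effect is confined to a small fraction of the shapes, so it is compatible with the small median displacements reported for CanonAE.

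When $\lambda<1/3$ and $\kappa>7+4\sqrt3$, our results only place the exponent between $\alpha(\kappa,\lambda)$ and $\alpha(\kappa,1/3)$. The logarithmic factors also remain open. Finally, neighboring shapes in the example share one part but are not close as whole shapes. It would be useful to know how much closeness restores logarithmic sensitivity.

## A GLOBAL OPTIMALITY FROM SMALL RESIDUALS

Both Theorems 1 and 2 are proved by finding a stationary point and then certifying it. For an edge $e=(i,j)$, define the torque $g_{ij}(R)\in\mathbb R^3$ by

$$\langle g_{ij},v\rangle=\frac{d}{dt}\Big|_{t=0}\phi_{1,e}\big(R_j^\top\exp(t[v]_\times)R_i\big).$$

By invariance under common rotations, the torque on the other endpoint is $g_{ji}=-g_{ij}$. Stationarity of $F_1$ means that $\sum_jw_{ij}g_{ij}=0$ for every $i$.

**Lemma A.1.** *There is $c_0>0$, depending only on $K$ and $\lambda$, with the following property. Suppose Assumptions 1 and 3 hold with $\varepsilon\le c_0$. If $R$ is stationary for $F_1$ and $\theta(R_j^\top R_i)\le c_0$ on every edge, then $R$ is the unique global minimizer of $F_1$.*

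*Proof.* **Step 1: One edge.** For $V\in\mathrm{SO}(3)$, define

$$\begin{aligned}h_1(V)&=\phi_{1,e}(R_j^\top VR_i)-\phi_{1,e}(R_j^\top R_i)-\tfrac12\langle[g_{ij}]_\times,V\rangle,\\ h_0(V)&=\phi_{0,e}(R_j^\top VR_j)-\phi_{0,e}(I).\end{aligned}$$

Both functions have zero value and zero gradient at $I$. We have $R_j^\top VR_i=(R_j^\top VR_j)(R_j^\top R_i)$, and the last factor has angle at most $c_0$. The $C^3$ bound and Assumption 3 therefore give $|g_{ij}|\le Cc_0$, and they bound the second derivative of $h_1-h_0$ along geodesics by $Cc_0$. For small $c_0$, Taylor's theorem along a shortest geodesic from $I$ gives

$$h_1(V)\ge(K^{-1}-Cc_0)\,\theta(V)^2\ge\frac{\|V-I\|_F^2}{4K}.$$

**Step 2: Cancellation of the linear terms.** Write a competitor as $R_i'=Z_iR_i$. Step 1 gives

$$F_1(R')-F_1(R)\ge\frac1{4K}\sum_ew_e\|Z_i-Z_j\|_F^2+\frac12\sum_ew_e\langle[g_{ij}]_\times,Z_j^\top Z_i\rangle.$$

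Put $\bar Z=\sum_i\pi_iZ_i$ and $X_i=Z_i-\bar Z$, and expand $Z_j^\top Z_i$. The symmetric term $\bar Z^\top\bar Z$ is orthogonal to $[g_{ij}]_\times$. The terms linear in $X$ add up to $\sum_i\langle\sum_jw_{ij}[g_{ij}]_\times,\bar Z^\top X_i\rangle$, which vanishes by stationarity. By the spectral bound, the remaining term satisfies

$$\Big|\sum_ew_e\langle[g_{ij}]_\times,X_j^\top X_i\rangle\Big|\le Cc_0\sum_id_i\|X_i\|_F^2\le\frac{Cc_0}{1-\lambda}\sum_ew_e\|Z_i-Z_j\|_F^2.$$

For small $c_0$, it follows that $F_1(R')>F_1(R)$ unless all $Z_i$ coincide. □

## B PROOF OF THEOREM 1

All constants in this section are independent of $L$ and $\delta$.

### Step 1: Degrees and spectrum

A node in layer $r\le L$ has total weight $b^r/N_r$ toward layer $r+1$. If $r\ge1$, it has total weight $b^{r-1}/N_r$ toward layer $r-1$. For inner edges, each of these totals is split equally between the labels $\omega\pm\chi$. An anchor has weighted degree $2b^L/N_L$.

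Since $b^r\le N_r\le2b^r$, the edge weights are at most $1$ and the weighted degrees lie in $[1/2,2]$. The number of neighbors is bounded because $1\le N_{r+1}/N_r\le2b$ and $\Delta$ is fixed. Also $n\asymp Lb^L$, so

$$b^L\asymp n/\log n. \tag{B.1}$$

Let $W_r=2Lb^r$ be the total weight between layers $r$ and $r+1$ for $0\le r\le L$, and set $W_{-1}=W_{L+1}=0$. Take a real function $f$ with mean zero on the anchors, and let $y_r$ be its root mean square on layer $r$. Then

$$\sum_id_if_i^2=\sum_{r=0}^{L+1}(W_{r-1}+W_r)\,y_r^2.$$

Apply Cauchy–Schwarz to the inner edges and the singular value bound for $A$ to the anchor edges:

$$\begin{aligned}2\sum_ew_ef_if_j&\le2\sum_{r<L}W_ry_ry_{r+1}+2e^{-s}W_Ly_Ly_{L+1}\\&\le\sum_{r<L}W_r(e^{-s}y_r^2+e^sy_{r+1}^2)+e^{-s}W_L(y_L^2+y_{L+1}^2).\end{aligned}$$

For $1\le r\le L$, the coefficient of $y_r^2$ is $2e^sW_{r-1}=\lambda(W_{r-1}+W_r)$. For $r=0$ and $r=L+1$, it is at most $\lambda(W_{r-1}+W_r)$, because $e^{-s}\le\lambda$.

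The Rayleigh quotient of $P$ is thus at most $\lambda$ on a subspace of codimension one. The Courant–Fischer theorem gives $\lambda_2(P)\le\lambda$, which also implies connectivity. This proves (a).

### Step 2: The edge losses

The only color present at both endpoints of $e$ is the color of $e$. Blocks present at just one endpoint contribute constants. Hence $\phi_{0,e}(U)=\text{const}-\operatorname{tr}(US_e)$. If $U$ has unit axis $v$, Rodrigues' formula and the identity $\operatorname{tr}(S_e)I-S_e=C_e$ give

$$\phi_{0,e}(U)-\phi_{0,e}(I)=(1-\cos\theta(U))\,v^\top C_ev.$$

This verifies Assumptions 1 and 2, with $K$ depending only on $\kappa$.

On inner edges, $\phi_{1,e}-\phi_{0,e}$ is a constant of size $O(|\zeta|)$. On anchor edges, it equals such a constant minus $|\zeta|\operatorname{tr}(UQ_\omega)$. Thus Assumption 3 holds with $\varepsilon\le C|\zeta|$. On an anchor edge we also have

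$$\phi_{1,e}(\exp(t[u_\omega]_\times))=\text{const}-\cos t-2\zeta\sin t. \tag{B.2}$$

### Step 3: Reduction to a scalar recurrence

Consider poses of the form (10). Conjugating all the data of an edge by a rotation $H$ multiplies its torque by $H$.

At a node with label $\omega$, take $H$ to be the half-turn about $u_\omega$. Conjugation by $H$ fixes the pose of this node. It exchanges the data of the inner edges leading to the labels $\omega+\chi$ and $\omega-\chi$ in an adjacent layer, and these two groups have equal total weight. It also fixes the data of any anchor edge at the node. The total torque is therefore fixed by $H$, so it is parallel to $u_\omega$.

For the same reason, the torque of each anchor edge is parallel to its axis $u_\omega$. By Eq. (B.2), its coefficient does not depend on $\omega$. The two members of an antipodal pair thus exert opposite torques on an anchor, so every anchor is stationary.

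For an inner edge with axes $u,v$ as in Eq. (9), define

$$\mathcal E(t,t')=\phi_{0,e}\big(\exp(-t'[v]_\times)\exp(t[u]_\times)\big)-\phi_{0,e}(I).$$

Any two inner edges are conjugate, so $\mathcal E$ does not depend on the edge. The remaining stationarity equations are exactly

$$\begin{aligned}\partial_1\mathcal E(t_0,t_1)&=0,\\ b\,\partial_1\mathcal E(t_r,t_{r+1})+\partial_2\mathcal E(t_{r-1},t_r)&=0\qquad(1\le r<L),\\ b(\sin t_L-2\zeta\cos t_L)+\partial_2\mathcal E(t_{L-1},t_L)&=0.\end{aligned} \tag{B.3}$$

### Step 4: Solving the recurrence

The quadratic part of $\mathcal E$ is $\frac12(tu-t'v)^\top C_e(tu-t'v)$. By Eq. (9), this equals

$$\tfrac12(1-k'\sin\chi)\,t^2-\cos\chi\;tt'+\tfrac12(1+k'\sin\chi)\,t'^2.$$

The mixed derivative has magnitude $\cos\chi\ge m$. By the implicit function theorem, the first line of Eq. (B.3) determines $t_1=O(t_0)$ near zero. Likewise, the second line defines a smooth map $\Psi:(t_{r-1},t_r)\mapsto(t_r,t_{r+1})$ near the origin. The neighborhoods and derivative bounds are uniform in $L$.

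Since $(b-1)/(b+1)=\tanh s$, Eq. (8) gives

$$b(1-k'\sin\chi)+(1+k'\sin\chi)=(b+1)\cos^2\chi.$$

The linearization of $\Psi$ is therefore Eq. (11). Define $\tau'$ by $\sinh(\tau's)=\sqrt{1-k'^2}\,\sinh s$. Then $\cosh(\tau's)=\cosh s\cos\chi$, so the characteristic roots of Eq. (11) are

$$\rho=e^{-(1-\tau')s}\qquad\text{and}\qquad e^{-(1+\tau')s}.$$

Since $k'\in[k/2,k]$, these roots stay away from each other, from $0$, and from $1$. Moreover, $(1-\tau')/2$ is the exponent (2) evaluated at $k'$ in place of $k$, so it is at least $\alpha-C/L$. By Eq. (B.1),

$$\rho^L\le Cb^{-\alpha L}\le C(n/\log n)^{-\alpha}. \tag{B.4}$$

Set $t_0=\delta$. Let $z_r$ be the maximum norm of $(t_r,t_{r+1})$ in a unit eigenbasis of the linearization. Then $z_0\le C\delta$, and

$$z_{r+1}\le\rho z_r(1+Cz_r)$$

as long as $z_r$ is small. If $\delta\le\delta_0$ with $\delta_0$ small, induction gives $z_r\le z_0(\frac{1+\rho}2)^r$. The iteration is thus well defined, and $\sum_rz_r\le C\delta$. Multiplying the one-step inequalities now gives

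$$|t_r|\le C\delta\rho^r\qquad(0\le r\le L).$$

The numbers $t_r$ do not depend on $\zeta$. We can therefore choose $\zeta$ to solve the last line of Eq. (B.3), and this gives $|\zeta|\le C\delta\rho^L$.

### Step 5: Optimality and displacement

Step 2 and Eq. (B.4) give the bound on $\varepsilon$ in Eq. (3). The configuration $R^\star$ is stationary, and all its relative rotations have angle $O(\delta)$. After decreasing $\delta_0$, Lemma A.1 shows that it is the unique global minimizer.

The nodes $(0,0,1)$ and $(0,\pi,1)$ have poses $\exp(\pm\delta[u_0]_\times)$, at angular distance $2\delta$. After any common rotation, one of them has angle at least $\delta$. Hence $\operatorname{dist}(R^\star)\ge\delta$. □

**Remark B.1 (The quadratic model).** Steps 3 and 4 also apply to Eq. (6). Take $x_{(r,\omega,i)}=t_ru_\omega$ with $t_0=1$, and $x=0$ at anchors. Replace $\mathcal E$ by its quadratic part, and balance layer $L$ by a gradient $a_e$ along $u_\omega$ on each anchor edge. The field $x$ has mean zero by antipodal symmetry. It satisfies $\|x\|_\infty\ge1$ and $\|x\|_q\ge(4n)^{-1/q}$, while $\|a\|_\infty\le C(n/\log n)^{-\alpha}$. Thus $\|x\|_q/\|a\|_\infty$ is unbounded for every $q>1/\alpha$.

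## C PROOF OF THEOREM 3

For $\sigma>0$, define

$$\tau(\sigma)=\frac{\operatorname{arsinh}(m\sinh\sigma)}\sigma,\qquad q(\sigma)=\frac2{1-\tau(\sigma)}.$$

The numerator of $\tau$ vanishes at zero, and its derivative $m\cosh\sigma/\sqrt{k^2+m^2\cosh^2\sigma}$ increases from $m$ to $1$. Thus $\tau$ and $q$ are smooth and strictly increasing, with $m<\tau<1$. By Eq. (2), $q(s)=p$.

### C.1 A two-point inequality

**Lemma C.1.** *Let $\sigma>0$, and suppose that $\cosh\sigma\le3$ or $m\ge1/2$. Put $\tau=\tau(\sigma)$, $q=q(\sigma)$, $\psi(x)=|x|^{q-2}x$, and*

$$\vartheta=2\tau\coth(\tau\sigma)\tanh\sigma-1,\qquad\mu=\tfrac12m^2(1-\vartheta).$$

*Then $\mu>0$. For all $x,y\in\mathbb R^3$ and every matrix $M$ with $\|M-I\|_{\rm op}\le k$,*

$$\boxed{\langle M(x-y),\psi(x)-\psi(y)\rangle\ge\mu\Big(|x|^q+|y|^q-2\cosh\sigma\,|x|^{q/2}|y|^{q/2}\Big).} \tag{C.1}$$

*Proof.* The function $t\coth t$ is strictly increasing and $\tau<1$. Hence $\vartheta<1$ and $\mu>0$.

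By continuity, symmetry, and homogeneity, we may assume that $|x|=e^{z/q}$ and $|y|=e^{-z/q}$ with $z\ge0$. The right side of Eq. (C.1) is then $m^2(1-\vartheta)(\cosh z-\cosh\sigma)$.

**Step 1: Eliminating the angle and the matrix.** Let $\xi$ be the cosine of the angle between $x$ and $y$. Set

$$X=\cosh z\cosh\tau z-\xi,\qquad B=\sinh z\sinh\tau z.$$

Using $2/q=1-\tau$, direct expansion gives

$$\begin{aligned}\tfrac12|x-y|^2&=\cosh((1-\tau)z)-\xi=X-B,\\ \tfrac12|\psi(x)-\psi(y)|^2&=\cosh((1+\tau)z)-\xi=X+B,\\ \tfrac12\langle x-y,\psi(x)-\psi(y)\rangle&=\cosh z-\xi\cosh\tau z=X\cosh\tau z-\cosh z\sinh^2\tau z.\end{aligned}$$

In particular, $X\ge B\ge0$. Half of the left side of Eq. (C.1) is at least the third quantity minus $k\sqrt{X^2-B^2}$. By Cauchy–Schwarz in $\mathbb R^2$,

$$k\sqrt{X^2-B^2}+B\sqrt{\cosh^2\tau z-k^2}\le X\cosh\tau z.$$

Define $\beta=\beta(z)$ by $m\sinh\beta=\sinh\tau z$. Then $\cosh^2\tau z-k^2=m^2\cosh^2\beta$, and we obtain

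$$\begin{aligned}\langle M(x-y),\psi(x)-\psi(y)\rangle&\ge2\big(Bm\cosh\beta-\cosh z\sinh^2\tau z\big)\\&=2m^2\sinh\beta\,\sinh(z-\beta)\\&=m^2\big(\cosh z-\cosh(2\beta-z)\big).\end{aligned}$$

It remains to prove that

$$\cosh(2\beta-z)\le\vartheta\cosh z+(1-\vartheta)\cosh\sigma. \tag{C.2}$$

**Step 2: Properties of $\beta$ and $\vartheta$.** The derivative

$$\beta'(z)=\frac{\tau\cosh\tau z}{\sqrt{\cosh^2\tau z-k^2}}$$

is decreasing and exceeds $\tau$. We also have $\beta(0)=0$, $\beta(\sigma)=\sigma$, and $2\beta'(\sigma)-1=\vartheta$. Concavity gives

$$2\beta(z)-z\le\vartheta z+(1-\vartheta)\sigma. \tag{C.3}$$

If $m\ge1/2$, then $\beta'>\tau>1/2$. In this case $\vartheta>0$, and $2\beta(z)\ge z$ for all $z$.

If $\cosh\sigma\le3$, we claim that $\vartheta\ge e^{-2\sigma}$. Put $T=\tanh\sigma\le\sqrt8/3$. The function $T+T^2-\operatorname{artanh}T$ has derivative $T(2-T/(1-T^2))$, so it first increases and then decreases. It vanishes at $0$, and its value at $\sqrt8/3$ exceeds $1.83-1.77>0$. Hence $\sigma\le T(1+T)$. Since $t\coth t\ge1$,

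$$\vartheta\ge\frac{2T}\sigma-1\ge\frac2{1+T}-1=e^{-2\sigma}.$$

In both cases, $0<\vartheta<1$.

**Step 3: Proof of Eq. (C.2).** If $2\beta\ge z$, then Eq. (C.2) follows from Eq. (C.3), since $\cosh$ is increasing and convex on $[0,\infty)$.

Suppose instead that $2\beta<z$. By Step 2 we must have $\cosh\sigma\le3$, so $\vartheta\ge e^{-2\sigma}$. Concavity gives $\beta(t)\ge t$ on $[0,\sigma]$, so $z>\sigma$. It follows that $\beta>\sigma$ and $z>2\sigma$. Therefore

$$\cosh(2\beta-z)\le\cosh(z-2\sigma)=e^{-2\sigma}\cosh z+e^{-z}\sinh2\sigma.$$

The last term is at most $\frac12(1-e^{-4\sigma})\le(1-e^{-2\sigma})\cosh\sigma$. This proves Eq. (C.2) with $e^{-2\sigma}$ in place of $\vartheta$. Since $z>\sigma$, the right side of Eq. (C.2) increases with $\vartheta$, which completes the proof. □

### C.2 The moment bound

**Step 1: Testing the equation.** Pair Eq. (6) with any node field $v$ and use antisymmetry:

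$$\mathbb E\langle C_{ij}(x_i-x_j),v_i-v_j\rangle=-\mathbb E\langle a_{ij},v_i-v_j\rangle. \tag{C.4}$$

Take $v=x$. Since $C_{ij}\succeq(1-k)I$ and $\mathbb E|x_i-x_j|^2\ge2(1-\lambda)\|x\|_2^2$, we get

$$\|x\|_1\le\|x\|_2\le C\|a\|_2. \tag{C.5}$$

**Step 2: Using the spectral gap.** Fix $\sigma_1\in(0,s)$ with $q_1:=q(\sigma_1)\ge p/2$. Each $q\in[q_1,p)$ equals $q(\sigma)$ for some $\sigma\in[\sigma_1,s)$. By Eq. (4), Lemma C.1 applies throughout $[\sigma_1,s]$, and $\mu$ is bounded below there by continuity.

Put $f_i=|x_i|^{q/2}$. The spectral bound gives

$$\mathbb E f_if_j\le\lambda\,\mathbb Ef_i^2+(\mathbb Ef_i)^2=\lambda\|x\|_q^q+\|x\|_{q/2}^q.$$

Now take $v_i=\psi(x_i)$ in Eq. (C.4). Apply Lemma C.1 on the left and Hölder's inequality on the right:

$$\mu\Big((1-\lambda\cosh\sigma)\|x\|_q^q-\cosh\sigma\,\|x\|_{q/2}^q\Big)\le\|a\|_q\|x\|_q^{q-1}.$$

Since $\lambda\cosh s=1$ and $q(\cdot)$ is Lipschitz on $[\sigma_1,s]$, we have $1-\lambda\cosh\sigma\ge c(p-q)$. Consequently,

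$$(p-q)\|x\|_q^q\le C\big(\|a\|_q\|x\|_q^{q-1}+\|x\|_{q/2}^q\big). \tag{C.6}$$

**Step 3: Removing the lower moment.** We may assume that $a\ne0$. First take $q=q_1$, and let $X=\|x\|_q/\|a\|_q$. Interpolation gives

$$\|x\|_{q/2}\le\|x\|_1^{1/(q-1)}\|x\|_q^{(q-2)/(q-1)}.$$

Together with Eqs. (C.5) and (C.6), this yields $X^q\le C(X^{q-1}+X^{q(q-2)/(q-1)})$. Both powers on the right are smaller than $q$, so $X\le C$.

For general $q\in[q_1,p)$, we now have

$$\|x\|_{q/2}\le\|x\|_{q_1}\le C\|a\|_{q_1}\le C\|a\|_q.$$

If $\|x\|_q\le\|a\|_q$, then Eq. (7) is immediate. Otherwise the right side of Eq. (C.6) is at most $C\|a\|_q\|x\|_q^{q-1}$, and Eq. (7) follows. □

## D PROOF OF THEOREM 2

**Step 1: Choice of norm.** Use the Hessians $C_e$ of Assumption 2 in Eq. (6), and write $x=\mathcal Ta$ for its solution. Take $q=p-(p-q_1)/\ell$, which lies in $[q_1,p)$. Then $1/q\le\alpha+C/\ell$. Theorem 3 and the inequality $\|x\|_\infty\le\pi_{\min}^{-1/q}\|x\|_q$ give

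$$\|\mathcal Ta\|_q\le A_1\ell\,\|a\|_q,\qquad\|x\|_\infty\le A_2\,\pi_{\min}^{-\alpha}\|x\|_q. \tag{D.1}$$

Here and below, $A_1,A_2,A_3$ depend only on $\kappa,\lambda,K$.

**Step 2: Expansion of the torques.** Let $R_i(x)=\exp[x_i]_\times$ with $\|x\|_\infty\le1$, and define

$$a_{ij}(x)=g_{ij}(R(x))-C_e(x_i-x_j).$$

This field is antisymmetric and continuous in $x$. The torque of $\phi_{0,e}$ is a $C^2$ function of $(x_i,x_j)$ that vanishes at zero, and its linear part is $C_e(x_i-x_j)$. The torque of $\phi_{1,e}-\phi_{0,e}$ is $O(\varepsilon)$. Hence $|a_{ij}(x)|\le C(\varepsilon+|x_i|^2+|x_j|^2)$, and

$$\|a(x)\|_q\le A_3\big(\varepsilon+\|x\|_\infty\|x\|_q\big). \tag{D.2}$$

**Step 3: A fixed point.** Put $r=2A_1A_3\ell\varepsilon$, and consider the compact convex set

$$\mathcal B=\Big\{x:\ \sum_i\pi_ix_i=0,\ \ \|x\|_q\le r\Big\}.$$

On this set, Eq. (D.1) and the hypothesis $\varepsilon\le c\,\pi_{\min}^\alpha/\ell^2$ give

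$$\|x\|_\infty\le2A_1A_2A_3\,\ell\,\pi_{\min}^{-\alpha}\varepsilon\le\frac{2A_1A_2A_3\,c}{\ell}. \tag{D.3}$$

Choose $c$ so small that $\|x\|_\infty\le1$ and $A_1A_3\ell\|x\|_\infty\le1/2$ on $\mathcal B$. Then Eqs. (D.1) and (D.2) give $\|\mathcal Ta(x)\|_q\le r/2+r/2$. By Brouwer's theorem, the map $x\mapsto\mathcal Ta(x)$ has a fixed point $x^\star\in\mathcal B$.

At this point, Eq. (6) states that $\sum_jw_{ij}g_{ij}=0$ for every $i$, so $R^\star=R(x^\star)$ is stationary for $F_1$. Its relative rotations have angle at most $2\|x^\star\|_\infty$. After decreasing $c$, Lemma A.1 shows that $R^\star$ is the unique global minimizer. Finally, $\operatorname{dist}(R^\star)\le\|x^\star\|_\infty$, and Eq. (D.3) gives Eq. (5). □
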